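# Maximum Likelihood at the Singularities of a Fixed-Gain Tanh Perceptron: The Error Is Linear in the Number of Hidden Units

Claude

*Autonomous unpublished manuscript*

## Abstract

When a perceptron has redundant hidden units, the errors of the maximum likelihood estimator are governed by the maximum of a Gaussian random field. The present paper determines the order of this maximum for one hidden layer of $h$ tanh units. The input weights have a fixed length, the output weights are bounded, and the input has a density bounded above and below on the sphere $S^d$, $d\ge2$. With $T\ge Ch^{3d}$ examples and Gaussian noise, the generalization and training errors are $O(h/T)$ for every true network in the model. A lower bound of the same order holds as $T\to\infty$ when the true output weights are interior. The constants depend on $d$ and the other fixed quantities, but not on $h$. An example shows that the growth in $h$ can be arbitrarily fast for other increasing analytic activation functions.

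## 1 Introduction

A perceptron with $h$ hidden units contains all smaller perceptrons. They form singularities of its neuromanifold, where the usual derivation of AIC breaks down. Amari, Park and Ozeki [1] analyzed the simplest case, with one hidden unit whose input weight has known length $\beta$ and unknown direction $\omega\in S^d$. At the zero function, the generalization and training errors of the maximum likelihood estimator (mle) are asymptotically $\pm E[\sup Y^2]/2T$, where $Y$ is a normalized Gaussian random field. For a related cone model they showed that $E[\sup Y^2]$ is of the order of the number of parameters. We ask how far this conclusion extends to $h$ units.

The representation by a Gaussian field is known in great generality, through the work of Liu and Shao [2], Watanabe [3] and Rynkiewicz [4]. These results do not say how the maximum grows with $h$. The difficulty is that units can collide and cancel to high order, so that a normalized network may be much rougher than any of its units. Fukumizu [5] showed that the likelihood ratio diverges when the weights are unbounded. Zhou and Landsittel [6] estimated its mean by simulation.

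Global covering arguments, such as that of Barron [7], give an estimation error of order $h\log T/T$. Doss et al. [8] removed the analogous logarithm for Gaussian mixtures by local covering, with the number of components held fixed. Covering bounds from algebraic geometry [9] apply to polynomial activations and deteriorate with the degree.

We treat tanh units of fixed gain, with inputs on $S^d$, $d\ge2$, whose density is bounded above and below. Every ball of the neuromanifold, wherever it lies, is shown to be covered by $e^{Ch}$ balls of half the radius (Theorem 1). For bounded output weights, this gives errors $O(h/T)$ uniformly in the true network once $T\ge Ch^{3d}$ (Theorem 2). The order cannot be improved. When the true output weights are interior, each of a large number of redundant units costs at least $(d+2)/2-o(1)$ regular parameters (Theorem 3). Finally, no bound in terms of $h$ holds for all analytic activation functions (Theorem 4).

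The proof represents a network by a sum of Szegő kernels on the complex ball. Its main inequality is a several-variable relative of the Bernstein and reverse Carleson inequalities for model spaces on the disc [10, 11]. The local scale that we attach to a network follows the idea of Shen's auxiliary function [12], and the dimension count is that of Landau [13].

## 2 Neuromanifold and its errors

Let $M_h$ be the set of all functions
$$f(x)=\sum_{i=1}^h v_i\tanh(\beta\,\omega_i\cdot x),\qquad v_i\in\mathbb R,\quad \omega_i\in S^d. \tag{1}$$
It is a cone, and $M_h-M_h\subset M_{2h}$. We assume throughout:

**(A)** $d\ge2$ and $\beta>0$ are fixed. The input $x$ lies on $S^d\subset\mathbb R^{d+1}$, and its density $q$ lies between two positive constants.

The norm of $L^2(q)$ is written $\|\cdot\|$. We observe $T$ independent pairs $(x_j,y_j)$ with $y_j=f_0(x_j)+\nu_j$, where $\nu_j$ is standard Gaussian noise independent of $x_j$.

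The statistical model consists of the networks (1) with $|v_i|\le V$, and it contains $f_0$. The mle $\hat f$ is any measurable minimizer of the squared error over this model. The errors of [1] are then
$$E_{gen}=\tfrac12E\|\hat f-f_0\|^2,\qquad E_{train}=-\frac{E\Delta}{2T},\qquad \Delta=\sum_j\nu_j^2-\sum_j(y_j-\hat f(x_j))^2\ge0 .$$
At a regular point they are asymptotically $\pm h(d+1)/2T$.

The positive constants $c,C$ may change from line to line. They depend only on $d$, $\beta$ and the bounds on $q$, and from Section 6 on also on $V$. A subscript marks any further dependence. We write $a\asymp b$ for $cb\le a\le Cb$.

## 3 A holomorphic model of the perceptron

Put $\lambda=(d-1)/2$. Let $P_k$ be the Gegenbauer polynomial of index $\lambda$ with $P_k(1)=1$, and let $Z_k$ be the reproducing kernel of the spherical harmonics of degree $k$. Let $\pi_d$ be the law of $\omega\cdot x$ for uniform $x$. The Funk–Hecke formula gives
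$$\|f\|^2\asymp\sum_{k\ \rm odd}c_k^2Q_k,\qquad c_k=\int\tanh(\beta u)P_k(u)\,d\pi_d(u),\qquad Q_k=\sum_{i,j}v_iv_jZ_k(\omega_i\cdot\omega_j)\ge0. \tag{2}$$

**Lemma 1.** There is $s_0\in(0,1)$ such that $c_k^2\asymp s_0^k(k+1)^{-(d-1)}$ for all odd $k$.

*Proof.* For $b>0$ put $\vartheta=\sqrt{1+b^2}-b$ and
$$q_k=\int\frac{P_k(u)}{ib-u}\,d\pi_d(u),\qquad J_k=\int_0^1s^k[(1-s)(1+\vartheta^2s)]^{\lambda-1}ds,\qquad I_k=(-i\vartheta)^kJ_k .$$
Both $q_k$ and $I_k$ satisfy
$$(k+2\lambda)X_{k+1}=2(k+\lambda)\,ib\,X_k-kX_{k-1}\qquad(k\ge1).$$
For $q_k$ this follows from the recurrence of $P_k$. For $I_k$, integrate the derivative of $s^k[(1-s)(1+\vartheta^2s)]^\lambda$ and use $1-\vartheta^2=2b\vartheta$.

Hence $W_k=q_kI_{k+1}-q_{k+1}I_k$ satisfies $W_k=kW_{k-1}/(k+2\lambda)$. It therefore decays only polynomially unless it vanishes. Since $|q_k|\le1/b$, we have $W_k=O(\vartheta^k)$, so it vanishes and $q_k=q_0I_k/I_0$.

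Now $q_0=-i|q_0|\ne0$. For odd $k$ this gives
$$\int\frac{u}{u^2+b^2}P_k(u)\,d\pi_d(u)=-\operatorname{Re}q_k=(-1)^{(k-1)/2}|q_0|\,\vartheta^kJ_k/J_0,$$
where $J_k/J_0\asymp(k+1)^{-\lambda}$ uniformly in $b$. Insert this in
$$\tanh(\beta u)=\frac2\beta\sum_{j\ge0}\frac u{u^2+b_j^2},\qquad b_j=\frac{\pi(j+1/2)}\beta .$$
All terms have the same sign, the $\vartheta_j$ decrease, and $\sum_j\vartheta_j/b_j<\infty$. Thus $|c_k|\asymp\vartheta_0^k(k+1)^{-\lambda}$, and we take $s_0=\vartheta_0^2$. ∎

The Poisson kernel has the two expansions
$$\sum_ks^kZ_k(u)=\frac{1-s^2}{(1-2su+s^2)^{\lambda+1}}=\frac{1-s^2}{(1+s^2)^{\lambda+1}}\sum_m\frac{(\lambda+1)_m}{m!}\Big(\frac{2s}{1+s^2}\Big)^mu^m, \tag{3}$$
where $(a)_m$ is the rising factorial. Integrate (3) against $(s_0-s)^{d-2}ds$ over $[0,s_0]$. The coefficient of $Z_k$ becomes $\asymp s_0^k(k+1)^{-(d-1)}$. The coefficient of $u^m$ becomes $\asymp(m+1)^{-\lambda}r^{2m}$, where $r^2=2s_0/(1+s_0^2)<1$. Taking odd parts and using (2), we obtain
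$$\|f\|^2\asymp\sum_{m\ \rm odd}(m+1)^{-\lambda}r^{2m}A_m,\qquad A_m=\sum_{i,j}v_iv_j(\omega_i\cdot\omega_j)^m\ge0. \tag{4}$$

Put $n=d+1$. Let $\mathbb S$ be the unit sphere of $\mathbb C^n$, with uniform probability measure $\sigma$. Let $H^2\subset L^2(\sigma)$ be the Hardy space of the unit ball, with norm $\|\cdot\|_\sigma$ and reproducing kernel $K_w(z)=(1-\langle z,w\rangle)^{-n}$. Standard facts about the ball are taken from [14]. To the network (1) we assign
$$F=\tfrac12\sum_iv_i(K_{r\omega_i}-K_{-r\omega_i}). \tag{5}$$
Its homogeneous part $F_m$ vanishes for even $m$. For odd $m$,
$$\|F_m\|_\sigma^2=\frac{(n)_m}{m!}\,r^{2m}A_m .$$

With $\gamma=d+\lambda$, define the weighted Bergman norm
$$\|F\|_*^2=\int_0^1\!\!\int_{\mathbb S}|F((1-t)\zeta)|^2\,t^{\gamma-1}d\sigma(\zeta)\,dt\asymp\sum_m(m+1)^{-\gamma}\|F_m\|_\sigma^2 .$$
Since $(n)_m/m!\asymp(m+1)^d$, relation (4) says that the linear map $f\mapsto F$ satisfies
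$$\|f\|\asymp\|F\|_* . \tag{6}$$
The constants do not depend on the number of units.

## 4 Local scale of a network

Fix distinct points $w_1,\dots,w_N\in\mathbb C^n$ with $|w_i|\le r$, and let $\mathcal W$ be the span of the $K_{w_i}$. For (5) we have $N\le2h$. No separation between the points is assumed.

Let $e_1,\dots,e_N$ be an orthonormal basis of $\mathcal W$ in $H^2$, and define
$$d\mu=\Big(N+\sum_j|e_j|^2\Big)d\sigma .$$
This measure has mass $2N$. Suppose $g$ is holomorphic near the closed ball. The adjoint of multiplication by $g$ sends $K_w$ to $\overline{g(w)}K_w$, so it leaves $\mathcal W$ invariant. Taking its trace on $\mathcal W$ gives
$$\int g\,d\mu=Ng(0)+\sum_ig(w_i). \tag{7}$$

Put $\rho(\zeta,\xi)=|1-\langle\zeta,\xi\rangle|$. Then $\sqrt\rho$ is a metric on $\mathbb S$, and $\sigma\{\xi:\rho(\zeta,\xi)\le t\}\asymp t^n$ for $t\le2$. The mass of $\mu$ near $\zeta$ at scale $t$ is measured by
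$$\Psi(\zeta,t)=\int\big(1+\rho(\zeta,\xi)/t\big)^{-2n}d\mu(\xi).$$
Identity (7) prevents this mass from concentrating.

**Lemma 2.** For $0<t'\le t\le1$, we have $\Psi(\zeta,t')\le C\,(t'/t)\,\Psi(\zeta,t)$.

*Proof.* Write $s=1-\langle z,\zeta\rangle$, so that $\operatorname{Re}s\ge0$ on the ball. Put
$$A=\frac{t'}{t'+s},\qquad g=A\,(1+s/t)^{-2n}.$$
On $\mathbb S$ we have $|s|=\rho=\rho(\zeta,z)$, and we claim that
$$(1+\rho/t')^{-2n}\le\operatorname{Re}g+C\,(t'/t)(1+\rho/t)^{-2n}. \tag{8}$$
If $\rho\le t$, this follows from
$$(1+\rho/t')^{-2n}\le|A|^2\le\operatorname{Re}A,\qquad |g-A|\le2n|A|\rho/t\le2nt'/t .$$
If $\rho>t$, both $|g|$ and the left side of (8) are at most $C(t'/t)(1+\rho/t)^{-2n}$. This proves the claim.

At $0$ and at each $w_i$ we have $|s|\ge1-r$. Thus (7) gives $|\int g\,d\mu|\le CNt't^{2n}$. This is at most $C(t'/t)\Psi(\zeta,t)$, because $\mu\ge N\sigma$ implies $\Psi(\zeta,t)\ge cNt^n$. Integrating (8) completes the proof. ∎

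Let $0<\delta<3^{-2n}$ be a number to be fixed in Section 5. The function $\Psi(\zeta,\cdot)$ increases continuously and strictly from $0$, and $\Psi(\zeta,1)>\delta$. Define the *local scale* $\tau(\zeta)\in(0,1)$ by
$$\Psi(\zeta,\tau(\zeta))=\delta .$$

The triangle inequality gives $\Psi(\xi,t)\le C(1+\rho(\zeta,\xi)/t)^{2n}\Psi(\zeta,t)$. If $\tau(\xi)<\tau(\zeta)$, apply Lemma 2 at $\xi$ with $t'=\tau(\xi)$ and $t=\tau(\zeta)$. The factor $\delta$ cancels, and we find
$$\tau(\zeta)\le C\big(1+\rho(\zeta,\xi)/\tau(\zeta)\big)^{2n}\tau(\xi). \tag{9}$$
This is trivial if $\tau(\xi)\ge\tau(\zeta)$, so it always holds. By distinguishing whether $\tau(\zeta)$ exceeds $\rho(\zeta,\xi)$, we also get
$$\tau(\zeta)\le C\big(\tau(\xi)+\rho(\zeta,\xi)\big). \tag{10}$$

**Lemma 3.** Let $\alpha\ge0$ and $p>n+2n\alpha$. Then
$$\int\tau(\zeta)^{\alpha-n}\big(1+\rho(\zeta,\xi)/\tau(\zeta)\big)^{-p}d\sigma(\zeta)\asymp\tau(\xi)^\alpha .$$
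The same holds with $u\tau$ in place of $\tau$, for $0<u\le1$. The constants may depend on $\alpha$ and $p$, but not on $\delta$ or $u$.

*Proof.* Put $R=1+\rho/\tau(\zeta)$ and $R'=1+\rho/\tau(\xi)$. By (9), $\tau(\zeta)\le CR^{2n}\tau(\xi)$ and $R'\le CR^{2n+1}$. By (10) with the points exchanged, $\tau(\xi)R'\le C\tau(\zeta)R$. The integrand is therefore
$$\tau(\zeta)^\alpha(\tau(\zeta)R)^{-n}R^{n-p}\le C\tau(\xi)^{\alpha-n}R'^{\,-n-\theta},\qquad\theta=\frac{p-n-2n\alpha}{2n+1}>0 .$$
Since $\int R'^{\,-n-\theta}d\sigma\le C\tau(\xi)^n$, the upper bound follows.

On the set $\rho\le\tau(\xi)$, relations (9) and (10) give $\tau(\zeta)\asymp\tau(\xi)$. This yields the lower bound. The function $u\tau$ also satisfies (9) and (10), and nothing else was used. ∎

Take $\alpha=0$ and $p=2n$, and integrate against $d\mu(\xi)$. This gives the first inequality below. The second is Lemma 2 with $t=1$.
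$$\int\tau^{-n}d\sigma\le CN/\delta,\qquad\tau\ge c\,\delta/N. \tag{11}$$

## 5 Covering the neuromanifold

We now show that a function in $\mathcal W$ has little mass at distances from the boundary much smaller than $\tau$. Fix an integer $l$ with $2l>n+2n\gamma$, and let $\Pi$ be the orthogonal projection of $L^2(\sigma)$ onto $H^2$. For $\zeta\in\mathbb S$ and $0<t\le1$, put
$$a=(1-t)\zeta,\qquad p(z)=\frac t{1-\langle z,a\rangle},\qquad\chi=\bar p^{\,l+n}/p^{\,l}.$$
Then $|p|\le1$ on the ball, $p(a)\ge1/2$, and $|p(\xi)|\asymp(1+\rho(\zeta,\xi)/t)^{-1}$ on $\mathbb S$. Write
$$\mathcal I_{\zeta,t}(H)=\frac1t\iint|H((1-t')\xi)|^2\,d\sigma(\xi)\,dt',$$
where the integral is over $\rho(\zeta,\xi)\le C_0t$ and $t/C_0\le t'\le\min(1,C_0t)$. Here $C_0$ is a sufficiently large absolute constant.

**Lemma 4.** For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $\zeta$, $t$ and $H\in H^2$,
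$$\|(I-\Pi)(\chi H)\|_\sigma^2\le\varepsilon\|H\|_\sigma^2+C_\varepsilon\,\mathcal I_{\zeta,t}(H).$$

*Proof.* Let $\phi_a$ be the involutive automorphism of the ball that exchanges $0$ and $a$. The operator
$$UH=(H\circ\phi_a)\,\frac{(1-|a|^2)^{n/2}}{(1-\langle z,a\rangle)^n}$$
is unitary on $L^2(\sigma)$ and commutes with $\Pi$.

We have $p\circ\phi_a=(1-\langle z,a\rangle)/(1+|a|)$, and $w\mapsto\bar w^{\,l+n}/w^l$ extends continuously to $\mathbb C$. Hence all the symbols $\chi\circ\phi_a$ lie in one compact subset of $C(\mathbb S)$. A Hankel operator $G\mapsto(I-\Pi)(\psi G)$ with continuous symbol $\psi$ is compact on $H^2$ [15]. It follows that
$$\|(I-\Pi)((\chi\circ\phi_a)G)\|_\sigma^2\le\varepsilon\|G\|_\sigma^2+C_\varepsilon\int_{|z|<1/2}|G|^2$$
for all $a$ and all $G\in H^2$.

Indeed, otherwise there would be unit vectors $G_j$ whose last integrals tend to zero while the left sides exceed $\varepsilon$. Such $G_j$ tend weakly to zero. Along a subsequence the symbols converge uniformly, so the left sides tend to zero, a contradiction.

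Apply the inequality to $G=UH$. On $|z|<1/2$, the real Jacobian of $\phi_a$ is $\asymp t^{n+1}$. Also $1-|\phi_a(z)|^2\asymp t$ and $|1-\langle\phi_a(z),a\rangle|\asymp t$ there. A change of variables therefore bounds the last integral by $C\,\mathcal I_{\zeta,t}(H)$. ∎

**Lemma 5.** One can fix $\delta$, depending only on $d$ and $\beta$, so that every $F\in\mathcal W$ satisfies
$$\int\tau^\gamma|F|^2d\sigma\le C\|F\|_*^2, \tag{12}$$
$$\int_{\mathbb S}\int_0^{\eta\tau(\zeta)}|F((1-t)\zeta)|^2\,t^{\gamma-1}dt\,d\sigma(\zeta)\le C\eta^\gamma\|F\|_*^2\qquad(0<\eta\le1). \tag{13}$$

*Proof.* Take $t=\tau(\zeta)$. The function $G=\Pi(\bar p^{\,l}F)$ belongs to $\mathcal W$, by the invariance noted before (7). Hence $|G|^2\le\|G\|_\sigma^2\sum_j|e_j|^2$ pointwise, and
$$\|\Pi(\bar p^{\,l+n}F)\|_\sigma^2=\|\Pi(\bar p^{\,n}G)\|_\sigma^2\le\|G\|_\sigma^2\int|p|^{2n}d\mu\le C\delta\,\|p^lF\|_\sigma^2 .$$
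Lemma 4, with $H=p^lF$ and $\varepsilon=\delta$, bounds the other component of $\bar p^{\,l+n}F$. Adding the two bounds gives
$$\int|p|^{2l+2n}|F|^2d\sigma\le C\delta\int|p|^{2l}|F|^2d\sigma+C_\delta\,\mathcal I_{\zeta,\tau(\zeta)}(F).$$

Multiply by $\tau(\zeta)^{\gamma-n}$ and integrate over $\zeta$. Lemma 3 applies to the first two terms. In the last term, a given point $(\xi,t')$ occurs only when $\tau(\zeta)\asymp t'$ and $\rho(\zeta,\xi)\le Ct'$. These $\zeta$ have measure at most $Ct'^{\,n}$. Thus
$$c\int\tau^\gamma|F|^2d\sigma\le C\delta\int\tau^\gamma|F|^2d\sigma+C_\delta\|F\|_*^2 .$$
The integral is finite, and $c,C$ do not depend on $\delta$. Fixing $\delta<c/(2C)$ proves (12).

For any $t$, the reproducing property applied to $p^lF$ gives
$$|F((1-t)\zeta)|^2\le Ct^{-n}\int\big(1+\rho(\zeta,\xi)/t\big)^{-2l}|F(\xi)|^2d\sigma(\xi).$$
Substitute $t=u\tau(\zeta)$ in (13), and use Lemma 3 for $u\tau$. The left side of (13) is then at most
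$$C\int_0^\eta u^{\gamma-1}du\int\tau^\gamma|F|^2d\sigma,$$
and (12) completes the proof. ∎

The mass of $F$ thus lies mostly in the region
$$E_\eta=\{(\zeta,t)\in\mathbb S\times(0,1]:t>\eta\tau(\zeta)\}.$$
Put $\operatorname{vol}(E)=\iint_Et^{-n-1}d\sigma\,dt$. By (11), $\operatorname{vol}(E_\eta)\le C_\eta N$. The region depends on the points $w_i$, so we must count the possible regions.

For each $j\ge0$, fix a maximal subset $X_j\subset\mathbb S$ that is $2^{-j}$-separated for $\rho$. For $j\ge1$, give each point of $X_j$ a parent in $X_{j-1}$ within $\rho$-distance $2^{-j+1}$. Join the points of $X_0$ to a root. This defines a fixed tree in which each vertex has at most $C$ children. To the vertex $\xi\in X_j$ attach the box
$$\{(\zeta,t):\rho(\zeta,\xi)\le2^{-j},\quad2^{-j-1}<t\le2^{-j}\}.$$
These boxes cover $\mathbb S\times(0,1]$ with bounded overlap, and each has $\operatorname{vol}\asymp1$.

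Let $\mathcal T$ consist of the vertices whose boxes meet $E_\eta$, together with all their ancestors. Consider a point $(\zeta',t')$ in the box of a vertex of $\mathcal T$ at level $i$. The box of this vertex or of a descendant contains some $(\zeta,t)\in E_\eta$, so $\tau(\zeta)\le2^{-i}/\eta$. Summing a geometric series in the metric $\sqrt\rho$ gives $\rho(\zeta,\zeta')\le C2^{-i}$. By (10), $\tau(\zeta')\le Ct'/\eta$.

Hence the union $E$ of the boxes of $\mathcal T$ satisfies $E_\eta\subset E\subset E_{\eta/C}$, and $\mathcal T$ has at most $C_\eta N$ vertices. A subtree containing the root is specified by listing, vertex by vertex, which children are present. So at most $e^{C_\eta N}$ sets $E$ can occur.

For each such $E$, consider the operator on the weighted Bergman space whose quadratic form is
$$\iint_E|F((1-t)\zeta)|^2\,t^{\gamma-1}d\sigma\,dt .$$
Its spectrum lies in $[0,1]$. The reproducing kernel of this space is at most
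$$C\sum_m(m+1)^{n-1+\gamma}(1-t)^{2m}\le Ct^{-n-\gamma}$$
on the diagonal. The trace of the operator is therefore at most $C\operatorname{vol}(E)\le C_\eta N$.

The eigenvectors with eigenvalue at least $1/2$ thus span a space $L_E$ of dimension at most $C_\eta N$. The squared distance from $F$ to $L_E$ is at most twice the mass of $F$ outside $E$. By (13), it is at most $C\eta^\gamma\|F\|_*^2$.

Given $\varepsilon>0$, choose $\eta$ small and cover the unit ball of every $L_E$ by small balls. By (6), the set $\{f\in M_h:\|f\|\le1\}$ is then covered by $e^{C_\varepsilon h}$ sets of diameter $\varepsilon$. Finally, if a ball of radius $R$ contains $f_1\in M_h$, its intersection with $M_h$ lies in
$$f_1+\{g\in M_{2h}:\|g\|\le2R\}.$$
Since $M_{2h}$ is a cone, this proves the first statement below. The second follows by iteration.

**Theorem 1.** Under (A), the intersection of $M_h$ with any ball of radius $R$ in $L^2(q)$ is covered by $e^{Ch}$ sets of diameter at most $R/2$. In particular, for $0<\varepsilon\le1$, the set $\{f\in M_h:\|f\|\le1\}$ is covered by $(2/\varepsilon)^{Ch}$ sets of diameter at most $\varepsilon$.

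Thus, in terms of covering numbers, the neighborhood of any singularity is no larger than a flat space of dimension $Ch$.

## 6 Generalization error and training error

To apply Theorem 1 to a finite sample, we need to control the maximum of a network by its norm.

**Lemma 6.** Every $f\in M_h$ satisfies $\sup_x|f(x)|^2\le Ch^{d+\gamma}\|f\|^2$.

*Proof.* By (6), (11) and (12), $\|F\|_\sigma^2\le CN^\gamma\|f\|^2$. Put $\kappa=r^{-1/(2N)}>1$. For $\zeta\in\mathbb S$, let $\alpha_i=\langle\zeta,w_i\rangle$ and
$$\mathcal B(z)=\prod_i\Big(\frac{z-\bar\alpha_i}{1-\alpha_iz}\Big)^n\qquad(z\in\mathbb C).$$
The function $F(z\zeta)/\mathcal B(z)$ is bounded and holomorphic for $|z|\ge1$. Its quadratic mean on $|z|=\kappa$ is therefore at most that on $|z|=1$.

We have $|\mathcal B|=1$ on the unit circle, and $|\mathcal B|\le(1+C/N)^{nN}\le C$ on $|z|=\kappa$. Averaging over $\zeta$ gives $\|F(\kappa\,\cdot)\|_\sigma\le C\|F\|_\sigma$.

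Define $s_1\in(0,1)$ by $2s_1/(1+s_1^2)=\kappa^2r^2$. Then $s_1\ge\kappa^2s_0$. By Lemma 1 and (3),
$$\sum_{k\ \rm odd}\kappa^{2k}c_k^2Q_k\le C\sum_{k\ \rm odd}s_1^kQ_k\le C\|F(\kappa\,\cdot)\|_\sigma^2\le CN^\gamma\|f\|^2 .$$
Now $|f(x)|\le\sum_k(Z_k(1)c_k^2Q_k)^{1/2}$ and $\sum_kZ_k(1)\kappa^{-2k}\le CN^d$. The Cauchy–Schwarz inequality gives the claim. ∎

Let $B^2=Ch^{d+\gamma}$ be the constant of Lemma 6 for $M_{8h}$, and write $\|g\|_T^2=T^{-1}\sum_jg(x_j)^2$. By Theorem 1, the unit vectors of $M_{4h}$ have a net of radius $1/(10B)$ with at most $(20B)^{Ch}$ elements. By Lemma 6, it is also a net of radius $1/10$ in the supremum norm.

Let $\Omega$ be the event that $|\|g\|_T^2-1|\le1/4$ throughout this net. Chernoff's bound gives
$$P(\Omega^c)\le2(20B)^{Ch}e^{-cT/B^2}.$$
Since $d+\gamma=(5d-1)/2\le3d-3/2$, we have $Th^2P(\Omega^c)\le C$ when $T\ge C_1h^{3d}$ and $C_1$ is large. On $\Omega$,
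$$\tfrac12\|g\|\le\|g\|_T\le2\|g\|\qquad(g\in M_{4h}). \tag{14}$$

Put
$$Y^*=\sup\Big\{T^{-1/2}\sum_j\nu_jg(x_j):g\in M_{2h},\ \|g\|\le1\Big\}.$$
Given inputs in $\Omega$, this is the supremum of a Gaussian field whose increments have standard deviation at most $2\|g-g'\|$. Dudley's entropy bound and Gaussian concentration [16], together with Theorem 1, give
$$E[Y^{*2}\mid x_1,\dots,x_T]\le C\Big(\int_0^1\sqrt{h\log(2/\varepsilon)}\,d\varepsilon\Big)^2\le Ch .$$

Let $e=\hat f-f_0\in M_{2h}$. By (14), on $\Omega$,
$$0\le\Delta=2\sum_j\nu_je(x_j)-T\|e\|_T^2\le2Y^*\sqrt T\|e\|-\tfrac14T\|e\|^2 .$$
Hence $T\|e\|^2\le64Y^{*2}$ and $\Delta\le4Y^{*2}$ there. Outside $\Omega$ we use $\|e\|\le2hV$ and $\Delta\le\sum_j\nu_j^2$, noting that the noise is independent of $\Omega$. Taking expectations yields the upper bound.

**Theorem 2.** Assume (A), and let the output weights be bounded by $V$. For all $h\ge1$, all $T\ge C_1h^{3d}$ and every true network $f_0$ in the model, the mle satisfies
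$$0\le E_{gen}\le\frac{Ch}T,\qquad-\frac{Ch}T\le E_{train}\le0 .$$

The true network may depend on $T$. The theorem therefore covers networks that are close to a singularity without lying on it.

The restriction on $T$ disappears for bounded functions if another estimator is allowed. For functions bounded by $1$, the squared Hellinger distance between the laws of $(x,y)$ is
$$E_x\big[1-e^{-(f-g)^2/8}\big]\asymp\|f-g\|^2 .$$
The theorem of Le Cam and Birgé [17] applies to a family in which every Hellinger ball is covered by $e^A$ balls of half the radius, with $A\ge1$. It provides an estimator whose mean squared Hellinger error is at most a universal constant times $A/T$. Theorem 1 supplies $A=Ch$.

**Corollary 1.** Under (A), for all $h,T\ge1$ there is an estimator with $E_{gen}\le Ch/T$ for every $f_0\in M_h$ with $\sup|f_0|\le1$. No bound on the output weights is needed.

## 7 Gaussian random field of the MLP

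We turn to the limit $T\to\infty$ with $h$ and $f_0$ fixed. Write $f_\theta$ for the networks in the model. Let $\mathcal K$ be the tangent cone at $f_0$, that is, the set of $L^2(q)$ limits of $(f_{\theta_j}-f_0)/s_j$ with $s_j\downarrow0$. Let $Y$ be the centered Gaussian field whose covariance is the inner product of $L^2(q)$. Put
$$D(h,f_0)=E\Big[\Big(\sup_{u\in\mathcal K,\ \|u\|\le1}Y(u)\Big)^2\Big].$$
For $h=1$ and $f_0=0$, this is the coefficient of [1].

The following reduction is known in essence [2, 3, 4]. We include a proof, which uses the standard form of [3] and a subanalytic version of the tangent cone argument of [18].

**Lemma 7.** Let the units be $\varphi(\omega\cdot x)$, where $\varphi\not\equiv0$ is real analytic near $[-1,1]$, and let $|v_i|\le V$. Then $2TE_{gen}\to D(h,f_0)$ and $2TE_{train}\to-D(h,f_0)$.

*Proof.* Constants in this proof may depend on $h$, $f_0$ and $\varphi$. Let $\mathcal H$ be a Sobolev space on $S^d$ of order greater than $d/2$. It is an algebra with a bounded reproducing kernel $k_x$, and $\theta\mapsto f_\theta$ is analytic with values in $\mathcal H$.

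By resolution of singularities, the compact parameter set is covered by the images of finitely many charts in which
$$\|f_\theta-f_0\|^2=z^{2\alpha}b(z),$$
with $z^\alpha$ a monomial and $b>0$. The Taylor coefficients of $f_\theta-f_0$ at monomials not divisible by $z^\alpha$ must vanish. Hence $f_\theta-f_0=z^\alpha a(z)$, with $a$ analytic in $\mathcal H$ and nowhere zero. The normalized differences $(f_\theta-f_0)/\|f_\theta-f_0\|$ thus form a relatively compact subset of $\mathcal H$.

For $u\in\mathcal K$, the function $s^{-2}\min_\theta\|f_\theta-f_0-su\|^2$ is bounded and subanalytic. It therefore has a limit as $s\downarrow0$, which must be zero. So every $u\in\mathcal K$ is attained along every sequence $s_j\downarrow0$.

Put $\Xi_T=T^{-1/2}\sum_j\nu_jk_{x_j}$ and $\Gamma_T=T^{-1}\sum_jk_{x_j}-Ek_x$. In $\mathcal H$, the vector $\Xi_T$ converges in law to a Gaussian vector $\Xi$ with $Y(u)=\langle u,\Xi\rangle_{\mathcal H}$. Moreover,
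$$E\|\Xi_T\|_{\mathcal H}^4=O(1),\qquad E\|\Gamma_T\|_{\mathcal H}^4=O(T^{-2}).$$
The vector $\hat u=\sqrt T(\hat f-f_0)$ maximizes
$$2\langle u,\Xi_T\rangle_{\mathcal H}-\|u\|^2-\langle u^2,\Gamma_T\rangle_{\mathcal H}$$
over the rescaled model, and the maximum is $\Delta\ge0$. When $\|\Gamma_T\|_{\mathcal H}\le c$, it follows that $\|\hat u\|^2+\Delta\le C\|\Xi_T\|_{\mathcal H}^2$.

Along any deterministic sequence with $\Xi_T\to\Xi$ and $\Gamma_T\to0$, the maximizers are therefore relatively compact. Their limit points maximize $2Y(u)-\|u\|^2$ over $\mathcal K$. On a cone, the maximal value and the squared norm of a maximizer both equal $(\sup_{\|u\|\le1}Y(u))^2$. By the extended continuous mapping theorem, $\Delta$ and $\|\hat u\|^2$ converge in law to this variable.

The fourth moment of $\Xi_T$ gives uniform integrability on the event $\|\Gamma_T\|_{\mathcal H}\le c$. Its complement has probability $O(T^{-2})$ and is independent of the noise. Since $\|\hat u\|^2\le CT$ and $\Delta\le\sum_j\nu_j^2$, the complement contributes $O(1/T)$ to the means. ∎

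We return to tanh units. If $\mathcal K$ contains a linear space of dimension $m$, the squared supremum dominates a $\chi^2_m$ variable, and $D\ge m$. We construct such spaces from derivatives of the units.

**Lemma 8.** Let $\omega_1,\dots,\omega_m$ be distinct up to sign. Then the partial derivatives of all orders of $\omega\mapsto\tanh(\beta\,\omega\cdot x)$ at these points, in local coordinates, are linearly independent functions of $x$.

*Proof.* Suppose a linear relation has a nonzero part at $\omega_1$, of order $k$. Its highest term is $P(x)\tanh^{(k)}(\beta\,\omega_1\cdot x)$. Here $P$ is a nonzero homogeneous polynomial of degree $k$ in the component of $x$ orthogonal to $\omega_1$.

Choose a unit vector $e\perp\omega_1$ with $P(e)\ne0$. Put $x=\omega_1\cos\psi+e\sin\psi$, and continue the relation to complex $\psi$. Where $\beta\cos\psi=i\pi/2$, the number $\sin\psi$ is real and nonzero. The part at $\omega_1$ has a pole of order $k+1$ there.

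For $j\ne1$, the imaginary part of $\beta\,\omega_j\cdot x$ is $(\pi/2)\,\omega_j\cdot\omega_1$, whose modulus is less than $\pi/2$. The other parts thus have no pole, a contradiction. ∎

Suppose $f_0$ has $h_0$ units, with directions distinct up to sign and $0<|v_i|<V$. Put $s=h-h_0$. By perturbing the true units and adding a small multiple of any network in $M_s$, we see that $\mathcal K$ contains the sum of two sets. One is the tangent space of the true units, of dimension $(d+1)h_0$. The other is the closure of $M_s$.

Two colliding units produce, in the limit, any combination of a unit and its $d$ first derivatives. Forming pairs at new directions gives $(d+1)\lfloor s/2\rfloor$ further dimensions, by Lemma 8.

Larger collisions give more. Let $k=\lfloor\sqrt s\rfloor\ge2$. At a new direction, take analytic coordinates $(y,z)\in\mathbb R^2\times\mathbb R^{d-2}$, and write $\Phi(y,z)$ for the unit. For $k^2$ triples $(v_i,y_i,z_i)$, consider the moments
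$$m_\alpha=\sum_iv_iy_i^\alpha\quad(|\alpha|\le2k-3),\qquad m_{\alpha,j}=\sum_iv_iy_i^\alpha z_{i,j}\quad(|\alpha|\le k-2,\ 1\le j\le d-2).$$
They all vanish when the $y_i$ form the grid $\{0,\dots,k-1\}^2$, all $z_i=0$, and the weight at the grid point $(a,b)$ is $(-1)^{a+b}\binom{k-1}a\binom{k-1}b$.

The moment map is a submersion at this configuration. Its differential splits into a block in $(v,y)$ for the $m_\alpha$ and a block in $z$ for the $m_{\alpha,j}$.

- A dependence in the first block is a polynomial of degree at most $2k-3$ that vanishes, with its gradient, on the grid. It vanishes on all $2k$ grid lines, so it is zero.
- A dependence in the second block gives polynomials of degree at most $k-2$ that vanish on the grid. These are also zero.

Consequently, all sufficiently small moment vectors are attained by configurations in a fixed bounded set. Given arbitrary numbers $b_\alpha$ and $b_{\alpha,j}$, choose configurations with
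$$m_\alpha=b_\alpha\,\varepsilon^{2k-5/2-|\alpha|},\qquad m_{\alpha,j}=b_{\alpha,j}\,\varepsilon^{k-3/2-|\alpha|}.$$
Expand the network
$$\varepsilon^{-2k+5/2}\sum_iv_i\Phi(\varepsilon y_i,\varepsilon^{k-1}z_i)\in M_s$$
in the Taylor coefficients of $\Phi$ at the origin. The coefficients indexed by the listed moments occur with weights $b_\alpha$ and $b_{\alpha,j}$. The remainder, including all terms of degree two or more in $z$, is $O(\varepsilon^{1/2})$.

The closure of $M_s$ therefore contains a space of derivatives whose dimension, by Lemma 8, is
$$\binom{2k-1}2+(d-2)\binom k2\ \ge\ \frac{d+2}2(k-1)^2\ \ge\ (d+2)\Big(\frac s2-2\sqrt s\Big).$$
For $s<4$ the last expression is not positive, and no construction is needed. Combining these spaces with Theorem 2 and Lemma 7, we arrive at the two-sided result.

**Theorem 3.** Assume (A), and let the output weights be bounded by $V$. Let $f_0$ have $h_0\le h$ tanh units, with directions distinct up to sign and $0<|v_i|<V$. Put $s=h-h_0$. As $T\to\infty$, the mle satisfies $2TE_{gen}\to D$ and $2TE_{train}\to-D$, where
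$$(d+1)h_0+\max\Big\{(d+1)\Big\lfloor\frac s2\Big\rfloor,\ (d+2)\Big(\frac s2-2\sqrt s\Big)\Big\}\le D\le Ch .$$
In particular, $D\asymp h$ for $h\ge2$, uniformly over these true networks.

The gap $E_{gen}-E_{train}$ is asymptotically $D/T$, whereas AIC uses $h(d+1)/T$. For these perceptrons the ratio of the two stays between positive constants, however many units are redundant.

## 8 Other activation functions

Lemma 7 holds for every analytic activation function, but the upper bound does not. Let $G_1,G_2,\dots$ be any sequence of numbers. We construct
$$\varphi(u)=\sum_{j\ge1}\varepsilon_ju^{k_j},\qquad0<\varepsilon_j\le1/k_j!,$$
with odd exponents $1=k_1<k_2<\cdots$. Any such function is entire, odd and strictly increasing.

Suppose the first $j$ terms have been chosen, and put $h_j=k_j+2$. Take $L$ groups of $h_j$ directions on a great circle, all distinct up to sign. For odd $k\le k_j$, the function $(\omega\cdot x)^k$ is a trigonometric polynomial in the angle of $\omega$, with odd frequencies at most $k_j$. Such polynomials form a space of dimension $k_j+1$. Each group therefore carries a nonzero weight vector such that
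$$\sum_iv_i(\omega_i\cdot x)^k=0\qquad\text{for all }x\text{ and all odd }k\le k_j .$$

As $k\to\infty$, the normalized function $(\omega\cdot x)^k$ concentrates near $\pm\omega$. For distinct directions, these functions become orthogonal in $L^2(q)$. Choose an odd $k_{j+1}>k_j$ so large that the $L$ functions $\sum_iv_i(\omega_i\cdot x)^{k_{j+1}}$, one from each group, are nonzero and have pairwise correlations below $1/4$.

Choose $\varepsilon_{j+1}$ subject to the finitely many earlier requirements. Then require all later coefficients to be so small that the $L$ networks $\sum_iv_i\varphi(\omega_i\cdot x)$ are nonzero and have correlations below $1/2$. This is possible because the first $j$ terms of $\varphi$ cancel in each of them.

After normalization, these networks are $L$ unit vectors of the tangent cone at zero, at mutual distance at least $1$. Sudakov's inequality [16] gives $D(h_j,0)\ge c\log L$, with an absolute constant $c$. Since $L$ was chosen after $h_j$, we may take $c\log L\ge G_{h_j}$.

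**Theorem 4.** Let the input distribution satisfy (A), and let the output weights be bounded. For every sequence $G_h$, there is an odd, strictly increasing entire function $\varphi$ such that the perceptron with units $\varphi(\omega\cdot x)$ and true function zero satisfies
$$\lim_{T\to\infty}2TE_{gen}=-\lim_{T\to\infty}2TE_{train}\ge G_h$$
for infinitely many $h$.

## 9 Conclusions and discussions

We have carried the Gaussian field analysis of [1] from one hidden unit to any number of units. For tanh perceptrons satisfying (A), with bounded output weights and interior true weights, both errors of the mle are asymptotically of order $h/T$. The upper bound already holds at a sample size polynomial in $h$, for every true network in the model. It rests on the regular decay of the harmonic coefficients in Lemma 1. Theorem 4 shows that analyticity, monotonicity and compactness cannot replace that property.

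The constant $C$ comes partly from a compactness argument, and its dependence on $d$ and $\beta$ has not been estimated. Whether $D(h,0)/h$ converges is left open. The proof does not cover a learned gain or Gaussian inputs, for which we have no analogue of the equivalence (6).

## References

[1] S. Amari, H. Park and T. Ozeki. Geometrical singularities in the neuromanifold of multilayer perceptrons. *Advances in Neural Information Processing Systems* 14, 2001.

[2] X. Liu and Y. Shao. Asymptotics for likelihood ratio tests under loss of identifiability. *Ann. Statist.* 31, 2003.

[3] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[4] J. Rynkiewicz. Asymptotics for regression models under loss of identifiability. arXiv:1309.3912.

[5] K. Fukumizu. Likelihood ratio of unidentifiable models and multilayer neural networks. *Ann. Statist.* 31, 833–851, 2003.

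[6] J. Zhou and D. Landsittel. Measuring neural network complexity via effective degrees of freedom. arXiv:2602.13442.

[7] A. R. Barron. Approximation and estimation bounds for artificial neural networks. *Machine Learning* 14, 1994.

[8] N. Doss, Y. Wu, P. Yang and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51, 2023.

[9] Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.

[10] A. D. Baranov. Bernstein-type inequalities for shift-coinvariant subspaces and their applications to Carleson embeddings. *J. Funct. Anal.* 223, 2005.

[11] A. Blandignères, E. Fricain, F. Gaunard, A. Hartmann and W. T. Ross. Reverse Carleson embeddings for model spaces. *J. London Math. Soc.* 88, 2013.

[12] Z. Shen. $L^p$ estimates for Schrödinger operators with certain potentials. *Ann. Inst. Fourier* 45, 1995.

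[13] H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.* 117, 1967.

[14] W. Rudin. *Function Theory in the Unit Ball of $\mathbb C^n$*. Springer, 1980.

[15] L. A. Coburn. Singular integral operators and Toeplitz operators on odd spheres. *Indiana Univ. Math. J.* 23, 1973.

[16] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[17] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 1973; L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 2006.

[18] M. Drton. Likelihood ratio tests and singularities. *Ann. Statist.* 37, 2009.
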